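\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Separable codes of rate \(2/3-\varepsilon\) over \(O(\varepsilon^{-2})\) symbols\\
and explicit constant-weight \(B_2\) codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The \(B_2\) codes over a best possible alphabet of \(q\) real numbers are the
\(q\)-ary \(\bar2\)-separable codes. The prefix--suffix method bounds their rate by
\(2/3\). The known random coding bounds come within \(\varepsilon\) of this value
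only when \(q\) is exponential in \(1/\varepsilon\), and linear codes cannot pass
\(1/2\). We construct nonlinear algebraic-geometry codes of rate at least
\(2/3-1/(\sqrt q-1)\) whenever \(q\ge25\) is the square of an odd prime power. Thus
\(O(\varepsilon^{-2})\) symbols suffice, while \(\Omega(\varepsilon^{-1})\) are known
to be necessary. The construction also approaches, as \(q\) grows, the optimal
tradeoff between rate and error correction. With twice the loss in rate and
\(q\ge121\) fixed, the codes can be constructed, encoded and decoded in deterministic
polynomial time. A separate probabilistic argument improves the known lower bounds
for every \(q\ge3\).

As an application, for every fixed relative weight \(\alpha\le1/121\) we obtain an
infinite family of explicit, efficiently decodable binary constant-weight \(B_2\)
codes. The ratio of their rate to the optimal one tends to \(1\) as \(\alpha\to0\).
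\end{abstract}

\section{Introduction}

Let \(\Sigma\) be a set of \(q\) real numbers. A code \(C\subset\Sigma^n\) is a
\(B_2\) code if the real sum \(x+y\) of two codewords, not necessarily distinct,
determines the unordered pair \(\{x,y\}\). Its rate is \(\frac1n\log_q|C|\), and
\(\log\) stands for \(\log_2\). Whatever the alphabet, the sum \(x+y\) is a function
of the sequence of unordered pairs
\[
\langle x,y\rangle=\bigl(\{x_1,y_1\},\dots,\{x_n,y_n\}\bigr),
\]
and the two carry the same information when \(\Sigma\) is a Sidon set.

\begin{definition}
The \emph{separation distance} \(\Delta(C)\) of \(C\subset\Sigma^n\) is the least
number of coordinates in which \(\langle x,y\rangle\) and \(\langle x',y'\rangle\)
differ, over all codewords with \(\{x,y\}\ne\{x',y'\}\). The code is
\emph{\(\bar2\)-separable}, or simply separable, if \(\Delta(C)\ge1\).
\end{definition}

We write \(R_s(q,\delta)\) for the upper limit, as \(n\to\infty\), of the largest
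rate of a \(q\)-ary code with \(\Delta(C)>\delta n\), and we put
\(R_s(q)=R_s(q,0)\). So \(R_s(q)\) is the largest \(B_2\) rate that an alphabet of
\(q\) reals can have. Separable codes were introduced for multimedia fingerprinting
by Cheng and Miao \cite{ChengMiao}. Upper bounds for \(B_2\) and separable codes
appear in
\cite{Lindstrom69,Lindstrom72,CLZ,GaoGe,GuFanMiao,Wang,DellaFioreDalai,Sima,DellaFiore}.

Many of these bounds, including the recent \(q\)-ary bound of Della Fiore
\cite{DellaFiore}, come from counting differences between codewords with a common
prefix. For separable codes, Della Fiore and Dalai \cite{DellaFioreDalai} proved in
this way that
\begin{equation}
R_s(q)\le\frac{2q-1}{3q-1}=\frac23-\frac1{9q-3}.
\label{eq:upper}
\end{equation}
The lower bounds of Gao and Ge \cite{GaoGe}, of Gu, Fan and Miao \cite{GuFanMiao},
and of Qian, Wang and Ge \cite{QianWangGe} all use random codes, and all have the form
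\begin{equation}
R_s(q)\ge\frac23-\frac{1+o(1)}{3\log q},\qquad q\to\infty.
\label{eq:random}
\end{equation}
Hence the alphabet size needed for rate \(2/3-\varepsilon\) was known only to lie
between \(1/(9\varepsilon)\) and \(2^{(1+o(1))/(3\varepsilon)}\).

For ordinary codes, algebraic geometry reduces such an exponential alphabet to a
quadratic one \cite{TVZ}. Linear codes from curves have been applied to
fingerprinting by Xing \cite{Xing} and Randriambololona \cite{Randriam}, but for
separable codes linearity is an obstruction. A linear code of dimension
\(K\ge n/2+1\) contains a nonzero word \(x\) that vanishes on the first \(K-1\)
coordinates and a nonzero word \(y\) that vanishes on the last \(K-1\). Their
supports are disjoint, so \(\langle x,y\rangle=\langle0,x+y\rangle\). Linear separable
codes therefore have asymptotic rate at most \(1/2\). For fixed length or fixed
weight the exponent \(2/3\) is attained by the algebraic set systems of Frankl and
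F\"uredi \cite{FranklFuredi} and by the deletion method \cite{GaoGe,Blackburn}, with
constants that depend on the length or the weight.

Our main result is that the prefix--suffix bound is attained up to a negative power
of \(q\). If \(q\) is the square of an odd prime power and
\(0\le\delta<1-3/(\sqrt q-1)\), then (Theorem~\ref{thm:main})
\begin{equation}
\frac23(1-\delta)-\frac1{\sqrt q-1}\le R_s(q,\delta)<\frac23(1-\delta).
\label{eq:main}
\end{equation}
In particular \(O(\varepsilon^{-2})\) symbols suffice for rate \(2/3-\varepsilon\).
The loss in \eqref{eq:main} is the same as the loss of the
Tsfasman--Vl\u{a}du\c{t}--Zink bound with respect to the Singleton bound. For fixed
\(q\ge121\) of the same form and \(\delta\le1-7/(\sqrt q-1)\), a variant with loss
\(2/(\sqrt q-1)\) has deterministic polynomial-time construction, encoding and
decoding (Theorem~\ref{thm:algo}). The bound \eqref{eq:main} overtakes the earlier
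lower bounds at \(q=31^2\). We complement it with a short probabilistic argument that
improves on them for every \(q\ge3\) (Theorem~\ref{thm:small}).

The codewords are evaluations of functions whose poles vary from word to word. From
\(\langle x,y\rangle\) one can read the values of both \(x+y\) and \(xy\). We
interpolate the sum first, and this reveals the poles. The product has larger degree,
but its poles are now known, so it can be interpolated as well. Recovering a pair
from its sum and its product is a classical device for Sidon sets
\cite{ErdosTuran,Lindstrom69}. Functions with variable poles were used for ordinary
codes by Elkies \cite{Elkies} and by Stichtenoth and Xing \cite{StichtenothXing},
where the gain in rate tends to zero as \(q\) grows. The two-step interpolation is
what raises the limiting rate here from \(1/2\) to \(2/3\).

We apply the construction to binary \(B_2\) codes of constant weight \(\alpha n\),
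which Sima, Li, Shomorony and Milenkovic \cite{Sima} proposed for polymer-based
storage. Their construction has rate \((\frac12+o(1))\alpha\log\frac1\alpha\) as
\(\alpha\to0\). For \(\alpha\le1/121\) we give explicit, efficiently decodable codes
of rate \(\frac23\alpha\log\frac1\alpha-O(\alpha)\), and the constant \(2/3\) is best
possible (Theorem~\ref{thm:cw}). Our results do not improve the bounds for \(B_2\)
codes over the particular alphabet \(\{0,1,\dots,q-1\}\), nor those for unrestricted
binary codes.

Sections~\ref{sec:poles} and~\ref{sec:separation} describe the codes and bound their
separation distance. Section~\ref{sec:rates} derives the rate bounds, and
Section~\ref{sec:numerics} compares them with earlier ones. The algorithms are in
Section~\ref{sec:algo} and the constant-weight codes in Section~\ref{sec:cw}.

\section{Sums of functions with variable poles}
\label{sec:poles}

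Let \(q\) be an odd prime power. Let \(F\) be an algebraic function field of genus
\(g\) with full constant field \(\F_q\), and let \(P_\infty,P_1,\dots,P_n\) be
distinct rational places of \(F\). For a divisor \(G\) we denote by \(\cL(G)\) its
Riemann--Roch space and by \(\ell(G)\) the dimension of this space. We use the
following standard facts \cite{Stichtenoth}.
\begin{itemize}
\item[(F1)] A nonzero function in \(\cL(G)\) vanishes at no more than \(\deg G\)
rational places outside the support of \(G\).
\item[(F2)] We have \(\ell(G)\ge\deg G+1-g\), with equality if \(\deg G\ge2g-1\). If
\(0\le\deg G\le2g-2\), then \(\ell(G)\le1+\frac12\deg G\) (Clifford's theorem).
\item[(F3)] The number of places of degree \(\kappa\) is at least
\(\bigl(q^\kappa-(2+7g)q^{\kappa/2}\bigr)/\kappa\).
\end{itemize}

Fix integers \(d\ge0\), \(\kappa\ge2\) and \(J\ge1\), and put
\[
D=dP_\infty,\qquad k=J\kappa.
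\]
The rate bounds need only \(J=1\); larger \(J\) will serve for efficient encoding.
Let \(\cQ_1,\dots,\cQ_J\) be pairwise disjoint sets of places of degree \(\kappa\).
For each place \(Q\) in these sets, choose \(\Phi_Q\subset\cL(D+Q)\setminus\cL(D)\) so
that the functions \(\pm\varphi\), with \(\varphi\in\Phi_Q\), represent every nonzero
class of \(\cL(D+Q)/\cL(D)\) exactly once. This is possible because \(q\) is odd. A
function in \(\cL(D+Q)\) has a pole at \(Q\) exactly when it is not in \(\cL(D)\).
Hence, for \(\varphi,\varphi'\in\Phi_Q\),
\begin{equation}
\varphi\text{ and }\varphi+\varphi'\text{ have a pole at }Q,
\quad\text{and so does }\varphi-\varphi'\text{ if }\varphi\ne\varphi'.
\label{eq:nocancel}
\end{equation}

\begin{definition}
Let \(\Phi_j=\bigcup_{Q\in\cQ_j}\Phi_Q\), and set
\[
\cF=\bigl\{f+\varphi_1+\dots+\varphi_J:\ f\in\cL(D),\ \varphi_j\in\Phi_j\bigr\}.
\]
\end{definition}

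The expansion of an element of \(\cF\) is unique. Indeed, if two expansions give the
same function, then \(\varphi_j-\varphi_j'\) has no pole in \(\cQ_j\). This forces
\(\varphi_j\) and \(\varphi_j'\) to lie in the same \(\Phi_Q\), and then they are
equal by \eqref{eq:nocancel}. Consequently
\begin{equation}
|\cF|=q^{\ell(D)}\prod_{j=1}^J|\Phi_j|,
\qquad
|\Phi_j|=\frac12\sum_{Q\in\cQ_j}\bigl(q^{\ell(D+Q)-\ell(D)}-1\bigr).
\label{eq:size}
\end{equation}
For \(x=f+\sum_j\varphi_j\in\cF\) with \(\varphi_j\in\Phi_{Q_j}\), we write
\(E_x=Q_1+\dots+Q_J\). Thus
\[
x\in\cL(D+E_x),\qquad\deg E_x=k.
\]

\begin{lemma}
\label{lem:poles}
For \(x,y\in\cF\), the set of poles of \(x+y\) determines the divisor \(E_x+E_y\).
\end{lemma}

\begin{IEEEproof}
Fix \(j\), and let \(Q\) and \(Q'\) be the unique poles of \(x\) and \(y\) in
\(\cQ_j\). If \(Q\ne Q'\), then \(x+y\) has exactly two poles in \(\cQ_j\), namely
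\(Q\) and \(Q'\). If \(Q=Q'\), then by \eqref{eq:nocancel} it has exactly one, namely
\(Q\). In either case \(Q+Q'\) is determined.
\end{IEEEproof}

\section{Separation by two interpolations}
\label{sec:separation}

\subsection{The evaluation code}

Since \(\kappa\ge2\), no function in \(\cF\) has a pole at \(P_1,\dots,P_n\). We may
therefore define
\[
C(\cF)=\bigl\{(x(P_1),\dots,x(P_n)):x\in\cF\bigr\}\subset\F_q^n.
\]

\begin{lemma}
\label{lem:core}
Let \(N\le n\) be an integer such that
\begin{equation}
d+4k<N\qquad\text{and}\qquad 2d+2k<N.
\label{eq:degrees}
\end{equation}
Then \(|C(\cF)|=|\cF|\) and \(\Delta(C(\cF))\ge n-N+1\).
\end{lemma}

\begin{IEEEproof}
Let \(x,y,x',y'\in\cF\), and suppose that
\(\{x(P_i),y(P_i)\}=\{x'(P_i),y'(P_i)\}\) for at least \(N\) indices \(i\). The
function
\[
x+y-x'-y'\in\cL(D+E_x+E_y+E_{x'}+E_{y'})
\]
vanishes at the corresponding places, and the divisor on the right has degree
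\(d+4k<N\). By (F1), \(x+y=x'+y'\) in \(F\).

Lemma~\ref{lem:poles} now gives \(E_x+E_y=E_{x'}+E_{y'}\). It follows that
\[
xy-x'y'\in\cL(2D+E_x+E_y).
\]
This function vanishes at the same places, and the divisor has degree \(2d+2k<N\).
So \(xy=x'y'\).

Thus \((T-x)(T-y)=(T-x')(T-y')\) in \(F[T]\), and \(\{x,y\}=\{x',y'\}\). This gives
the bound on the distance. The case \(x=y\), \(x'=y'\) shows that evaluation is
injective on \(\cF\).
\end{IEEEproof}

Apart from the genus, \(\cF\) has about \(d+2k\) free symbols: \(d\) for \(f\),
\(k\) for the poles and \(k\) for the polar parts. Under \eqref{eq:degrees} this
quantity is largest for \(d\approx N/3\) and \(k\approx N/6\). From now on we take
\begin{equation}
k\le N/6,\qquad d=\lceil N/2\rceil-1-k.
\label{eq:choice}
\end{equation}
Then \(2d+2k\le N-1\). Since \(3k\le\lfloor N/2\rfloor\), also \(d+4k\le N-1\). So
\eqref{eq:degrees} holds.

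\subsection{The rational function field}

Take \(F=\F_q(T)\) and \(12\le N\le n\le q\). Let \(J=1\) and
\(k=\lfloor N/6\rfloor\), and let \(\cQ_1\) consist of all places of degree \(k\).
The codewords are then evaluations of reduced fractions whose numerator has degree
less than \(\lceil N/2\rceil\) and whose denominator is monic and irreducible of
degree \(k\). Half of these fractions are used. By \eqref{eq:size}, (F3) and
\(q\ge13\),
\[
|\cF|\ge\frac{q^k-2q^{k/2}}{2k}\,q^{\lceil N/2\rceil}(1-q^{-k})
\ge\frac2N\,q^{\lceil N/2\rceil+\lfloor N/6\rfloor}.
\]
Checking the six residues of \(N\) modulo \(6\) shows that the exponent is at least
\(\lfloor2N/3\rfloor\).

For comparison we recall the elementary prefix--suffix bound \cite{GaoGe}. If
\(\Delta(C)\ge n-N+1\), deleting \(n-N\) coordinates leaves a separable code of
length \(N\) and of the same size. Suppose that \(3\mid N\), and let \(M_a\) be the
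number of its words with a given prefix \(a\) of length \(2N/3\). A pair of distinct
suffixes can follow at most one prefix, so
\[
|C|=\sum_aM_a\le\sum_a\left(1+\binom{M_a}2\right)
\le q^{2N/3}+\binom{q^{N/3}}2<\frac32\,q^{2N/3}.
\]
This proves the following counterpart of the Reed--Solomon construction.

\begin{theorem}
\label{thm:rational}
Let \(q\) be an odd prime power and \(12\le N\le n\le q\). There is a \(q\)-ary code
of length \(n\) and separation distance at least \(n-N+1\) with at least
\(\frac2Nq^{\lfloor2N/3\rfloor}\) codewords. If \(3\mid N\), its size is within a
factor \(3N/4\) of the largest possible.
\end{theorem}

\section{Lower bounds on the rate of separable codes}
\label{sec:rates}

\subsection{Large alphabets}

Let \(q=r^2\), where \(r\) is an odd prime power. For every \(\nu\ge1\), the tower of
Garcia and Stichtenoth \cite{GS} provides a function field over \(\F_q\) with distinct
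rational places \(P_\infty,P_1,\dots,P_n\), where
\begin{equation}
n=(r-1)r^\nu,\qquad g\le\frac n{r-1}.
\label{eq:tower}
\end{equation}
Fix \(0\le\delta<1-3/(r-1)\) and put \(N=n-\lfloor\delta n\rfloor\). Take \(J=1\),
\(k=\lfloor N/6\rfloor\) and \(d\) as in \eqref{eq:choice}, and let \(\cQ_1\) consist
of all places of degree \(k\). Lemma~\ref{lem:core} gives
\(\Delta(C(\cF))>\delta n\), and (F3) gives \(|\cQ_1|\ge q^{k-o(n)}\).

We claim that \(\ell(D+Q)>\ell(D)\) for all \(Q\in\cQ_1\) when \(n\) is large. This
is immediate from (F2) if \(d\ge2g-1\). Otherwise (F2) yields
\[
\ell(D+Q)-\ell(D)\ge\frac d2+k-g
\ge\Bigl(\frac{1-\delta}3-\frac1{r-1}\Bigr)n-O(1),
\]
which is positive for large \(n\) by the assumption on \(\delta\). Hence
\eqref{eq:size} gives
\[
|\cF|=\frac12\sum_{Q\in\cQ_1}\bigl(q^{\ell(D+Q)}-q^{\ell(D)}\bigr)
\ge\frac13\,|\cQ_1|\,q^{d+k+1-g}
\ge q^{2N/3-g-o(n)}.
\]
In the other direction, deleting \(\lfloor\delta n\rfloor\) coordinates shows that
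\(R_s(q,\delta)\le(1-\delta)R_s(q)\). With \eqref{eq:upper} and \eqref{eq:tower} we
arrive at the main theorem.

\begin{theorem}
\label{thm:main}
Let \(q\ge25\) be the square of an odd prime power, and let
\(0\le\delta<1-3/(\sqrt q-1)\). Then
\[
\frac23(1-\delta)-\frac1{\sqrt q-1}\le R_s(q,\delta)\le(1-\delta)\,\frac{2q-1}{3q-1}.
\]
\end{theorem}

\begin{corollary}
\label{cor:alphabet}
As \(\varepsilon\to0\), the least \(q\) with \(R_s(q)\ge2/3-\varepsilon\) lies between
\(1/(9\varepsilon)\) and \(O(\varepsilon^{-2})\). Moreover
\(R_s(q)=2/3-O(q^{-19/80})\) as \(q\to\infty\) through all integers.
\end{corollary}

\begin{IEEEproof}
The lower bound on \(q\) follows from \eqref{eq:upper}. For the upper bound take
\(q=r^2\), where \(r\) is the least prime exceeding \(1+1/\varepsilon\). For the last
statement we use that \([X-X^{21/40},X]\) contains a prime for all large \(X\)
\cite{BHP}. With \(X=\sqrt q\) this gives a prime \(r\) with
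\(q(1-2q^{-19/80})\le r^2\le q\). Using only \(r^2\) of the symbols, we get
\(R_s(q)\ge R_s(r^2)\log_qr^2\), and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\subsection{Small alphabets}

For small \(q\) the genus is too costly. We can still let the sum reveal a label of
each codeword, by pulling back a Sidon set under a random additive map, in the spirit
of \cite{KSS}. Let \(q\ge3\) be any integer, and let
\[
h_q(\tau)=\tau\log_q(q-1)-\tau\log_q\tau-(1-\tau)\log_q(1-\tau).
\]
This function increases on \([0,1-1/q]\), with \(h_q(1/2)<1=h_q(1-1/q)\). So there
is a unique \(\theta=\theta_q\in(1/2,1-1/q)\) with
\begin{equation}
h_q(\theta)=2(1-\theta).
\label{eq:theta}
\end{equation}
We shall also use the identity
\begin{equation}
\Gamma(\tau):=h_q(\tau)+1-\tau
=\log_q(2q-1)-\frac{\mathrm{KL}(\tau\|\tau_0)}{\ln q},
\qquad\tau_0=\frac{q-1}{2q-1}<\frac12,
\label{eq:Gamma}
\end{equation}
where \(\mathrm{KL}\) is the binary relative entropy in nats. It shows that
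\(\Gamma\) decreases on \([\theta,1]\). By \eqref{eq:theta},
\(\Gamma(\theta)=3(1-\theta)\).

Fix \(\varepsilon>0\) and an odd prime \(p=q^{(1-\theta+\varepsilon)n+O(1)}\). Choose
\(c\) and \(\lambda_i(a)\), for \(1\le i\le n\) and \(a\in\Sigma\), independently and
uniformly in \(\F_p^2\). Put
\[
\Lambda(x)=c+\sum_{i=1}^n\lambda_i(x_i),\qquad
V=\{(a,a^2):a\in\F_p\},\qquad C_0=\Lambda^{-1}(V).
\]
Call \(x\in C_0\) \emph{bad} if there is a word \(x'\ne x\) with
\(\Lambda(x')=\Lambda(x)\) for which one of the following holds:
\begin{itemize}
\item[(a)] \(x'\) differs from \(x\) in at most \(\theta n\) coordinates;
\item[(b)] \(x'\) differs from \(x\) in more than \(\theta n\) coordinates, and some
\(y'\in C_0\setminus\{x\}\) agrees with \(x\) in all of them.
\end{itemize}

The words of \(C_0\) that are not bad form a separable code. To see this, suppose that
\(\langle x,y\rangle=\langle x',y'\rangle\) for words of \(C_0\) with
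\(\{x,y\}\ne\{x',y'\}\). Then \(x\notin\{x',y'\}\) and
\(\Lambda(x)+\Lambda(y)=\Lambda(x')+\Lambda(y')\). Since \(V\) is a Sidon set, we may
assume that \(\Lambda(x')=\Lambda(x)\). Wherever \(x'\) differs from \(x\), the word
\(y'\) agrees with \(x\). So \(x\) is bad.

In (b), the words \(x'\) and \(y'\) differ from \(x\) on disjoint nonempty sets of
coordinates. For any three such words, \(\Lambda(x)\), \(\Lambda(x')\) and
\(\Lambda(y')\) are independent and uniform. Given \(x\in C_0\), the probability that
\(x\) is bad is therefore at most
\[
\frac1{p^2}\sum_{j\le\theta n}\binom nj(q-1)^j
+\frac1{p^3}\sum_{j>\theta n}\binom nj(q-1)^jq^{n-j}
\le\frac{q^{nh_q(\theta)}}{p^2}+\frac{nq^{n\Gamma(\theta)}}{p^3}=o(1).
\]
The expected number of remaining words is \((1-o(1))q^n/p\). Letting
\(\varepsilon\to0\) proves the next bound.

\begin{theorem}
\label{thm:small}
For every integer \(q\ge3\) we have \(R_s(q)\ge\theta_q\), where \(\theta_q\) is
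defined by \eqref{eq:theta}.
\end{theorem}

\section{Numerical values and earlier lower bounds}
\label{sec:numerics}

The best earlier lower bounds that we know of are \(1-\frac13\log_q(2q-1)\) for
\(q=3,4\) \cite{GuFanMiao} and, for \(q\ge5\), the bound of \cite{QianWangGe},
\begin{equation}
1-\frac13\log_q(2q-1)+\frac\beta9\log_q\frac{2q-1}{2q-2},
\qquad\beta=\log_q\frac{q-1}4.
\label{eq:QWG}
\end{equation}
Theorem~\ref{thm:small} is strictly better for every \(q\ge3\). Indeed,
\eqref{eq:Gamma} gives
\[
\theta_q=1-\frac13\log_q(2q-1)+\frac{\mathrm{KL}(\theta_q\|\tau_0)}{3\ln q},
\]
which settles \(q\le5\). For \(q\ge6\) we have \(\beta>0\), and
\(2(1-\theta_q)=h_q(\theta_q)<\theta_q+\log_q2\) implies \(\theta_q>1/2+\beta/6\). By
Pinsker's inequality,
\[
\mathrm{KL}(\theta_q\|\tau_0)\ge2\Bigl(\frac\beta6+\frac1{4q-2}\Bigr)^2
\ge\frac{2\beta}{3(2q-1)}>\frac\beta{3(2q-2)}>\frac\beta3\ln\frac{2q-1}{2q-2},
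\]
as required.

The bound \eqref{eq:QWG} is at most \(\frac23-\frac13\log_q(2-2/q)\). So
Theorem~\ref{thm:main} exceeds it once \((\sqrt q-1)\ln(2-2/q)>3\ln q\), which holds
for \(q\ge31^2\). Since \(2/3-\theta_q\) still has order \(1/\log q\), only
Theorem~\ref{thm:main} changes the order of the gap in \eqref{eq:random}. Some values
are listed in Table~\ref{tab:values}.

\begin{table}[t]
\centering
\caption{Bounds on \(R_s(q)\). Lower bounds are rounded down and upper bounds up.
For \(q\le12\) sharper upper bounds are given in \cite{Wang}.}
\label{tab:values}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcccccc@{}}
\toprule
 & \(q=3\) & \(5\) & \(13\) & \(31^2\) & \(37^2\) & \(101^2\)\\
\midrule
Theorem~\ref{thm:main} & -- & -- & -- & 0.6333 & \textbf{0.6388} & \textbf{0.6566}\\
Theorem~\ref{thm:small} & \textbf{0.5206} & \textbf{0.5495} & \textbf{0.5845}
 & \textbf{0.6348} & 0.6364 & 0.6431\\
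Random coding \cite{GuFanMiao,QianWangGe}
 & 0.5116 & 0.5449 & 0.5824 & 0.6330 & 0.6346 & 0.6416\\
\midrule
Upper bound \eqref{eq:upper} & 0.6250 & 0.6429 & 0.6579 & 0.6666 & 0.6666 & 0.6667\\
\bottomrule
\end{tabular}
\end{table}

\section{Polynomial-time encoding and decoding}
\label{sec:algo}

The code of Theorem~\ref{thm:main} uses exponentially many places. We now replace its
single large pole by many poles of logarithmic degree, which can be tabulated. Fix
\(q=r^2\), with \(r\ge11\) an odd prime power, and a rational number \(\delta\) with
\(0\le\delta\le1-7/(r-1)\). We work in the tower \eqref{eq:tower} with \(n\) large.
Let \(\kappa\) be the least prime that is at least \(r\log_qn\), so that
\(n^r\le q^\kappa\le n^{2r}\). Put
\[
e=\lfloor\delta n/2\rfloor,\qquad N=n-2e-g,\qquad
J=\Bigl\lfloor\frac N{6\kappa}\Bigr\rfloor,\qquad k=J\kappa,
\]
and define \(d\) by \eqref{eq:choice}. Then \(N\ge6g\), and hence
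\(d\ge N/3-1\ge2g-1\).

\subsection{Construction and encoding}

Write \(\cL_a=\cL(aP_\infty)\) and \(A=\bigcup_{a\ge0}\cL_a\). The ring \(A\) is a
Dedekind domain, and we identify its maximal ideals with the places other than
\(P_\infty\). We rely on two known deterministic algorithms, both of which run in
polynomial time for fixed \(q\). The first computes generator matrices for the
evaluations of the spaces \(\cL_a\), \(0\le a<n\), at \(P_1,\dots,P_n\) \cite{Shum}.
The second finds the maximal ideals of a finite-dimensional commutative
\(\F_q\)-algebra from its multiplication table \cite{Ronyai}.

\emph{Arithmetic in \(A\).} Every integer \(a\ge2g\) is the pole order of an element
of \(A\). Choose \(t\in A\) of pole order \(m=2g+1\). For each residue \(j\) modulo
\(m\), choose a nonzero \(b_j\in A\) of least pole order in that residue class. This
order is at most \(4g\). The functions \(t^ib_j\) realize every possible pole order
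exactly once, so those of order at most \(a\) form a basis of \(\cL_a\). A product
\(b_jb_{j'}\) has pole order at most \(8g<n\). By (F1), its expansion in this basis
can be found from its values at \(P_1,\dots,P_n\) by linear algebra. After this step
we can multiply and evaluate elements of \(A\), and perform exact divisions, in time
polynomial in \(n\) and in the pole orders.

\emph{Places.} For each monic irreducible \(\pi\in\F_q[T]\) of degree \(\kappa\),
compute the maximal ideals of codimension \(\kappa\) in the \(m\kappa\)-dimensional
algebra \(A/\pi(t)A\). Since \(\kappa\) is prime, this lists all places of degree
\(\kappa\) except those at which \(t\) takes a value in \(\F_q\). There are at most
\(qm\) exceptions. For a listed place \(Q\) lying over \(\pi\), membership in \(Q^j\)
is a linear condition that can be computed in \(A/\pi(t)^jA\). We can thus compute the
valuation at \(Q\) of any quotient of nonzero elements of \(A\). Moreover
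\[
\cL(D+Q)=\bigl\{W/\pi(t):\ W\in\cL_{d+m\kappa},\ WQ\subset\pi(t)A\bigr\},
\]
and \(\pi(t)\) does not vanish at any \(P_i\). So a set \(\Phi_Q\) can be listed,
together with the evaluations of its elements. By (F2), \(|\Phi_Q|=(q^\kappa-1)/2\).

\emph{The code.} By (F3), the list has at least \((1-o(1))q^\kappa/\kappa\) places.
Divide it into sets \(\cQ_1,\dots,\cQ_J\), each of size at least
\(q^\kappa/(2\kappa J)\ge3q^\kappa/n\). Then \(|\Phi_j|\ge q^{2\kappa}/n\). A message
is a tuple \((f,\varphi_1,\dots,\varphi_J)\), and it is encoded by adding the
evaluation vectors of its entries. Since \(J\log_qn\le n/(6r)\), \eqref{eq:size} gives
\begin{equation}
\log_q|\cF|\ge d+1-g+2k-\frac n{6r}
\ge\frac{2N}3-g-\kappa-\frac n{6r}
\ge\Bigl(\frac23(1-\delta)-\frac2{r-1}\Bigr)n
\label{eq:algorate}
\end{equation}
for large \(n\).

\subsection{Decoding}

The decoder receives unordered pairs \(\{y_i',y_i''\}\) that coincide with
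\(\{x(P_i),y(P_i)\}\) for all but at most \(e\) indices, where \(x,y\in\cF\) are
unknown. Let \(E=E_x+E_y\), let \(B\) be the sum of the places in error, and put
\(u=2k+g+e\). By (F2) there is a nonzero function \(U_0\in\cL(uP_\infty-E-B)\). We use
the method of Welch and Berlekamp \cite{WelchBerlekamp} twice.

\emph{Step 1: the sum.} Find a nonzero pair \((U,W)\in\cL_u\times\cL_{u+d}\) that
solves the linear system
\[
W(P_i)=(y_i'+y_i'')\,U(P_i),\qquad1\le i\le n.
\]
The pair \((U_0,U_0(x+y))\) is one solution. For any solution, \(U(x+y)-W\) lies in
\(\cL((u+d)P_\infty+E)\) and vanishes at \(n-e\) or more of the \(P_i\). This divisor
has degree \(d+4k+g+e<N+g+e=n-e\), so the function is zero. Hence \(U\ne0\) and
\(x+y=W/U\).

\emph{Step 2: the poles.} Compute the valuation of \(W/U\) at every listed place. By
Lemma~\ref{lem:poles} this gives \(E\).

\emph{Step 3: the product.} Find a nonzero pair
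\((U',W')\in\cL(uP_\infty-E)\times\cL_{u+2d}\) with
\[
W'(P_i)=y_i'y_i''\,U'(P_i),\qquad1\le i\le n.
\]
The pair \((U_0,U_0xy)\) is one solution. For any solution, \(U'xy-W'\) lies in
\(\cL_{u+2d}\), and \(u+2d=2d+2k+g+e<n-e\). As before, \(U'\ne0\) and \(xy=W'/U'\).

\emph{Step 4: the roots.} The function \(Z=U'(x-y)\) belongs to \(A\), and its square
\[
Z^2=(U'W/U)^2-4U'W'
\]
is known. If \(Z\ne0\), we find \(\pm Z\) term by term in the basis \(t^ib_j\),
ordered by pole order. The leading term of \(Z^2\) determines that of \(Z\) up to
sign. If \(Z_0\ne Z\) is the sum of the terms found so far, then the leading term of
\(Z+Z_0\) is known, because \(q\) is odd. The identity
\(Z^2-Z_0^2=(Z-Z_0)(Z+Z_0)\) then gives the leading term of \(Z-Z_0\). This yields
\[
\{x,y\}=\Bigl\{\frac12\Bigl(\frac WU\pm\frac Z{U'}\Bigr)\Bigr\}.
\]
Finally, the entry \(\varphi_j\) in the message of \(x\) is the only
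\(\varphi\in\Phi_j\) for which \(x-\varphi\) has no pole in \(\cQ_j\), and
\(f=x-\sum_j\varphi_j\). The message of \(y\) is found in the same way.

All tables and all pole orders above have size polynomial in \(n\). Together with
\eqref{eq:algorate}, this establishes the following result.

\begin{theorem}
\label{thm:algo}
Fix \(q\ge121\), the square of an odd prime power, and a rational \(\delta\) with
\(0\le\delta\le1-7/(\sqrt q-1)\). For infinitely many \(n\) there is a \(q\)-ary
separable code of length \(n\) and rate at least
\[
\frac23(1-\delta)-\frac2{\sqrt q-1}
\]
that can be constructed and encoded in deterministic polynomial time. The messages of
any two codewords \(x,y\) can be recovered from \(\langle x,y\rangle\) in
deterministic polynomial time, even if up to \(\delta n/2\) of its coordinates are
corrupted. The degree of the polynomial depends on \(q\).
\end{theorem}

\section{Explicit constant-weight \(B_2\) codes}
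\label{sec:cw}

Let \(r_{B_2}^{\mathrm{cw}}(\alpha)\) be the largest asymptotic rate of binary \(B_2\)
codes of length \(n\) and constant weight \(w=(\alpha+o(1))n\). Fix a rational
\(\alpha\) with \(0<\alpha\le1/121\). Let \(r\) be the largest prime with
\(r^2\le1/\alpha\), and put \(q=r^2\). Then \(r\ge11\), and \(q\ge1/(4\alpha)\) by
Bertrand's postulate.

Take a code of length \(w\) from Theorem~\ref{thm:algo} with \(\delta=0\). Replace
each symbol by the corresponding unit vector in \(\{0,1\}^q\), and append zeros up to
length \(n=\lfloor w/\alpha\rfloor\ge qw\). All resulting words have weight \(w\). The
real sum of the images of \(x\) and \(y\) displays \(\langle x,y\rangle\), so we have
a \(B_2\) code with a polynomial-time decoder. Its asymptotic rate is at least
\begin{equation}
\alpha\Bigl(\frac23-\frac2{r-1}\Bigr)\log q=\frac23\,\alpha\log\frac1\alpha-O(\alpha).
\label{eq:cwlower}
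\end{equation}
Rationality is used only to compute the number of appended zeros. For arbitrary
\(\alpha\), that number is supplied with the length \(n\).

For the converse we use the standard count of differences; compare
\cite{FranklFuredi,DellaFiore}. Identify the words of a \(B_2\) code \(C\) of weight
\(w\) with their supports. Put \(j=\lfloor w/3\rfloor\), and let \(M_S\) be the number
of words containing a given \((w-j)\)-set \(S\). If \(x\ne y\) both contain \(S\), the
pair \((x\setminus S,y\setminus S)\) determines \(x-y\). By the \(B_2\) property it
determines \((x,y)\), and hence \(S\). It follows that
\[
|C|\le\sum_SM_S\le\sum_S\bigl(1+M_S(M_S-1)\bigr)\le\binom n{w-j}+\binom nj^2.
\]
Since \(h_2(2\alpha/3)\le2h_2(\alpha/3)\), we get
\(r_{B_2}^{\mathrm{cw}}(\alpha)\le2h_2(\alpha/3)
=\frac23\alpha\log\frac1\alpha+O(\alpha)\). The two estimates combine as follows.

\begin{theorem}
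\label{thm:cw}
For every fixed \(\alpha\in(0,1/121]\) there is an infinite family of binary \(B_2\)
codes of length \(n\) and constant weight \(w=(\alpha+o(1))n\) that, given \(n\) and
\(w\), can be constructed, encoded and decoded in deterministic polynomial time, and
whose asymptotic rate \(R(\alpha)\) satisfies
\[
\frac23\,\alpha\log\frac1\alpha-O(\alpha)\le R(\alpha)\le r_{B_2}^{\mathrm{cw}}(\alpha)
\le\frac23\,\alpha\log\frac1\alpha+O(\alpha),
\]
with absolute implied constants. In particular
\(R(\alpha)/r_{B_2}^{\mathrm{cw}}(\alpha)\to1\) as \(\alpha\to0\).
\end{theorem}

\subsection{Comparison with the earlier construction}

When \(1/\alpha\) is an integer, the construction of Sima et al.\ \cite{Sima} has rate
\(\frac12\alpha\log\frac1\alpha\). This is three quarters of the optimum in the limit
\(\alpha\to0\). At \(\alpha=r^{-2}\), the rate \eqref{eq:cwlower} is larger for every
prime \(r\ge17\). The mere existence of codes with leading constant \(2/3\) already
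follows from \eqref{eq:random} by the same substitution of unit vectors. The content
of Theorem~\ref{thm:cw} is that explicit codes with polynomial-time algorithms reach
this constant.

\begin{thebibliography}{99}

\bibitem{ChengMiao}
M.~Cheng and Y.~Miao, ``On anti-collusion codes and detection algorithms for
multimedia fingerprinting,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7,
pp.~4843--4851, 2011.

\bibitem{Lindstrom69}
B.~Lindstr\"om, ``Determination of two vectors from the sum,'' \emph{J. Combin.
Theory}, vol.~6, no.~4, pp.~402--407, 1969.

\bibitem{Lindstrom72}
B.~Lindstr\"om, ``On \(B_2\)-sequences of vectors,'' \emph{J. Number Theory}, vol.~4,
pp.~261--265, 1972.

\bibitem{CLZ}
G.~Cohen, S.~Litsyn, and G.~Z\'emor, ``Binary \(B_2\)-sequences: a new upper bound,''
\emph{J. Combin. Theory Ser. A}, vol.~94, no.~1, pp.~152--155, 2001.

\bibitem{GaoGe}
F.~Gao and G.~Ge, ``New bounds on separable codes for multimedia fingerprinting,''
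\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, pp.~5257--5262, 2014.

\bibitem{GuFanMiao}
Y.~Gu, J.~Fan, and Y.~Miao, ``Improved bounds for separable codes and \(B_2\) codes,''
\emph{IEEE Commun. Lett.}, vol.~24, no.~1, 2020.

\bibitem{Wang}
X.~Wang, ``Improved upper bounds for parent-identifying set systems and separable
codes,'' \emph{Des. Codes Cryptogr.}, 2020.

\bibitem{DellaFioreDalai}
S.~Della Fiore and M.~Dalai, ``A note on \(\bar2\)-separable codes and \(B_2\)
codes,'' \emph{Discrete Math.}, vol.~345, no.~3, 112751, 2022.

\bibitem{Sima}
J.~Sima, Y.-H.~Li, I.~Shomorony, and O.~Milenkovic, ``On constant-weight binary
\(B_2\)-sequences,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023;
arXiv:2303.12990.

\bibitem{DellaFiore}
S.~Della Fiore, ``Sharper upper bounds for \(q\)-ary and constant-weight \(B_2\)
codes,'' arXiv:2603.27639, 2026.

\bibitem{QianWangGe}
B.~Qian, X.~Wang, and G.~Ge, ``Improved lower bounds for secure codes and related
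structures,'' arXiv:2108.07987, 2021.

\bibitem{TVZ}
M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and Th.~Zink, ``Modular curves, Shimura curves,
and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.},
vol.~109, pp.~21--28, 1982.

\bibitem{Xing}
C.~Xing, ``Asymptotic bounds on frameproof codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~48, no.~11, pp.~2991--2995, 2002.

\bibitem{Randriam}
H.~Randriambololona, ``\((2,1)\)-separating systems beyond the probabilistic bound,''
\emph{Israel J. Math.}, vol.~195, no.~1, pp.~171--186, 2013.

\bibitem{FranklFuredi}
P.~Frankl and Z.~F\"uredi, ``Union-free families of sets and equations over fields,''
\emph{J. Number Theory}, vol.~23, pp.~210--218, 1986.

\bibitem{Blackburn}
S.~R. Blackburn, ``Probabilistic existence results for separable codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~61, no.~11, pp.~5822--5827, 2015.

\bibitem{ErdosTuran}
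P.~Erd\H{o}s and P.~Tur\'an, ``On a problem of Sidon in additive number theory, and on
some related problems,'' \emph{J. London Math. Soc.}, vol.~16, pp.~212--215, 1941.

\bibitem{Elkies}
N.~D. Elkies, ``Excellent nonlinear codes from modular curves,'' arXiv:math/0104115,
2001.

\bibitem{StichtenothXing}
H.~Stichtenoth and C.~Xing, ``Excellent nonlinear codes from algebraic function
fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp.~4044--4046, 2005.

\bibitem{Stichtenoth}
H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.

\bibitem{GS}
A.~Garcia and H.~Stichtenoth, ``On the asymptotic behaviour of some towers of function
fields over finite fields,'' \emph{J. Number Theory}, vol.~61, pp.~248--273, 1996.

\bibitem{BHP}
R.~C. Baker, G.~Harman, and J.~Pintz, ``The difference between consecutive primes,
II,'' \emph{Proc. London Math. Soc.}, vol.~83, pp.~532--562, 2001.

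\bibitem{KSS}
J.~Koml\'os, M.~Sulyok, and E.~Szemer\'edi, ``Linear problems in combinatorial number
theory,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~26, pp.~113--121, 1975.

\bibitem{Shum}
K.~W. Shum, I.~Aleshnikov, P.~V. Kumar, H.~Stichtenoth, and V.~Deolalikar, ``A
low-complexity algorithm for the construction of algebraic-geometric codes better than
the Gilbert--Varshamov bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~6,
pp.~2225--2241, 2001.

\bibitem{Ronyai}
L.~R\'onyai, ``Computing the structure of finite algebras,'' \emph{J. Symbolic
Comput.}, vol.~9, pp.~355--373, 1990.

\bibitem{WelchBerlekamp}
L.~R. Welch and E.~R. Berlekamp, ``Error correction for algebraic block codes,'' U.S.
Patent 4\,633\,470, 1986.

\end{thebibliography}

\end{document}
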